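\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{cond}[prop]{Condition}
\numberwithin{equation}{section}

\title{Detecting changes in the shape of block maxima whose locations and scales vary arbitrarily}
\author{Claude}
\date{Autonomous unpublished manuscript}

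\begin{document}
\maketitle

\begin{abstract}
When block maxima are not identically distributed, it is important to know whether the shape parameter has changed or only the location and the scale. We study this question for $n$ independent heavy-tailed maxima. Each has its own unknown location and scale, which are bounded but have no regularity in time. The maxima need not be generalized extreme value distributed: only a convergent expansion of their upper tails is assumed. For any $\eps>0$, we construct an estimator of the shape $\xi$ with error at most $n^{-1/2}\exp\{(1+\eps)\sqrt{(\log n)/(2\xi)}\}$, and a test that detects changes of that size. For almost every $\xi$, the factor $1+\eps$ cannot be replaced by $1-\eps$, even when the maxima are exactly generalized extreme value distributed. The exceptional set is not empty: at rational shapes, the exponential factor is replaced by a power of $\log n$.
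\end{abstract}

\section{Introduction}

Annual or seasonal maxima of environmental variables are usually summarized by the three parameters of the generalized extreme value (GEV) distribution. For heavy-tailed variables such as rainfall or river discharge, the relevant cumulative distribution function (c.d.f.) is
\begin{equation}
\label{eq:gev}
G_{\mu,\sigma,\xi}(x)=\exp\left\{-\left(1+\xi\,\frac{x-\mu}{\sigma}\right)_+^{-1/\xi}\right\},\qquad x\in\R,
\end{equation}
with location $\mu\in\R$, scale $\sigma>0$ and shape $\xi>0$. A change in location or scale acts affinely on return levels. A change in shape alters the power at which they grow with the return period.

\cite{KojNav17} proposed three change-point tests based on probability weighted moments (PWM), one for each parameter. They showed that the tests are asymptotically valid for identically distributed maxima that need not be GEV distributed. In their illustrations, a rejection by one test is read as evidence of a change in the corresponding parameter. For the shape, this reading calls for a much larger null hypothesis than identical distribution, namely
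\begin{equation}
\label{eq:H0}
H_0:\ \exists\,\xi\text{ such that }X_1,\dots,X_n\text{ all have shape }\xi,
\end{equation}
the other features of the distributions being free to vary. As we shall see, the PWM shape test can reject a true $H_0$ with probability tending to one. Two questions follow: (i) Can $H_0$ be tested when every maximum has its own location and scale, and the GEV approximation is not trusted? (ii) What is the smallest change in shape that can then be detected? Even under~\eqref{eq:gev}, there are $2n$ nuisance parameters for $n$ observations.

The available approaches rely on the largest observations. Tests for the constancy of a tail index were studied by \cite{QuiFanPhi01}, \cite{deHZho21} and \cite{Yan26}, and tail index estimation from heterogeneous data by \cite{EindeHZho16} and \cite{EinHe23}. Under a second-order condition, the best rate is polynomially slower than $n^{-1/2}$ \citep{HalWel84,Dre01}. Removing bias terms improves the exponent under stronger conditions \citep{FeuHal99}. The closest earlier results come from duration analysis. If GEV variables have lower endpoint zero and random scales, their reciprocals follow the Weibull mixture model of \cite{HecSin84}. In that model, which has a single nuisance parameter per observation, the information for the shape vanishes \citep{Hah94}, and \cite{Hon90} and \cite{Ish96} obtained polynomial rates under moment conditions on the mixing distribution. We know of no sharp rate when both location and scale vary.

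We answer both questions. The detection boundary is
\begin{equation}
\label{eq:boundary}
n^{-1/2}\exp\left[\{1+o(1)\}\sqrt{\frac{\log n}{2\xi}}\,\right].
\end{equation}
It is attained for every $\xi>0$, without moment conditions, over a nonparametric class that contains the GEV, generalized Pareto and Student distributions and is stable under affine maps, mixing and the formation of block maxima. For almost every $\xi$, it cannot be improved, even if the maxima are exactly GEV distributed and their locations and scales are known up to an error of $1/\log n$. To the precision of~\eqref{eq:boundary}, dropping the GEV assumption therefore costs nothing, and the amplitude of the nuisance parameters is irrelevant. The same results determine the minimax rate for estimating a tail index over our class from an i.i.d.\ sample.

The method uses several existing ideas. Cancelling many nuisance directions at once underlies generalized jackknife estimators and higher-order orthogonal scores \citep{WatLin96,BonJocWei24}. The use of Blaschke products and contour integrals to study sums of powers belongs to the M\"untz--Sz\'asz theory \citep[Chapters~3 and~4]{BorErd95}. The distribution of zeros that we select solves a constrained equilibrium problem of the type introduced by \cite{Rak96}. Lower bounds obtained by randomizing a trend are familiar from variance estimation and testing \citep{WanBroCaiLev08,KotKun23}.

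The paper proceeds as follows. Section~\ref{sec:setting} describes the model. Section~\ref{sec:stat} defines the estimator and the test and states their properties. Section~\ref{sec:opt} gives the matching lower bound and treats rational shapes. The proofs are in the appendices. Appendix~\ref{app:approx}, which shows how accurately variations in location and scale can imitate a change in shape, is the main step of the lower bound.

\section{Maxima with a common shape}
\label{sec:setting}

\subsection{The PWM shape test under a change in location}

Let $m_j(F)$ be the expected maximum of $j$ independent draws from $F$. The shape statistic of \cite{KojNav17} compares, on the two sides of each possible split, estimates of a strictly increasing function of $(m_3-m_1)/(m_2-m_1)$. Suppose that $F$ is continuous with finite variance, and that the observations after time $\ip{n\tau}$, $\tau\in(0,1)$, are shifted by $\mu\neq0$. A split before the change then compares $F$ with $F_p=pF+(1-p)F(\cdot-\mu)$, where $p$ ranges over $(0,\tau)$. Now
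$$
m_j(F_p)-m_1(F_p)=\int_\R\{F_p(x)-F_p(x)^j\}\,\dd x
$$
is quadratic in $p$ for $j=2$. For $j=3$, it is cubic, with leading coefficient $-\int\{F(x)-F(x-\mu)\}^3\dd x\neq0$. The ratio is thus constant on no interval. By the law of large numbers, the statistic grows like $\sqrt n$ while its variance estimate remains bounded. Every fixed change in location is eventually reported as a change in shape.

\subsection{A class of heavy-tailed distributions}

For $\xi>0$ and $R\geq2$, let $\TT(\xi,R)$ be the set of c.d.f.s $F$ such that
\begin{equation}
\label{eq:class}
1-F(x)=\sum_{a\geq1}\sum_{b\geq0}c_{a,b}\,x^{-a/\xi-b}\quad\text{for }x>R,\qquad c_{1,0}\geq1/R,\qquad|c_{a,b}|\leq R^{a/\xi+b}.
\end{equation}
Nothing is assumed about $F$ below $R$. Both indices arise naturally: taking maxima creates powers of $x^{-1/\xi}$, and shifting the origin creates powers of $1/x$. The next result is proved in Appendix~\ref{app:class}.

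\begin{prop}[Stability of the class]
\label{prop:class}
The set $\TT(\xi,R)$ is stable under mixing. Given $R\geq2$ and a compact interval $I\subset(0,\infty)$, there exists $R'$ such that, for every $\xi\in I$, the set $\TT(\xi,R')$ contains:
\begin{enumerate}[(i)]
\item the standard GEV and generalized Pareto c.d.f.s with shape $\xi$, and the Student c.d.f.\ with $1/\xi$ degrees of freedom;
\item $x\mapsto F\{(x-\mu)/\sigma\}$, for all $F\in\TT(\xi,R)$, $|\mu|\leq R$ and $\sigma\in[1/R,R]$;
\item $x\mapsto\prod_{j=1}^\ell F_j(\ell^\xi x)$, for all $\ell\geq1$ and $F_1,\dots,F_\ell\in\TT(\xi,R)$.
\end{enumerate}
\end{prop}

By~(iii), the class covers rescaled maxima over blocks of any size, including when the underlying independent observations are seasonal. We work under the following condition, in which the distributions may depend on $n$.

\begin{cond}
\label{cond:main}
The random variables $X_1,\dots,X_n$ are independent. For a compact interval $I\subset(0,\infty)$ and a constant $R\geq2$, neither depending on $n$, each $X_i$ has a c.d.f.\ in $\TT(\xi_i,R)$ with $\xi_i\in I$.
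\end{cond}

The hypothesis~\eqref{eq:H0} now reads $\xi_1=\dots=\xi_n$. Our procedures use neither $I$ nor $R$.

The exclusion of negative shapes is essential. Let $U,V$ be independent standard uniform variables and let $\alpha,\beta,\eta>0$. Then $-U^{1/\alpha}$ is generalized Pareto with shape $-1/\alpha$. The survival function of $-U^{1/\alpha}-\eta V^{1/\beta}$ is exactly proportional to $|x|^{\alpha+\beta}$ near its endpoint, which corresponds to the shape $-1/(\alpha+\beta)$. Without a parametric assumption, arbitrarily small fluctuations in location can thus imitate a change in a negative shape perfectly.

\section{An estimator of the shape and the related test}
\label{sec:stat}

\subsection{Weight functions}

Given a candidate value $\zeta>0$ of the shape, consider the multiset
$$
\Lambda_\zeta=\{a+b\zeta:\ a\geq1,\ b\geq0,\ (a,b)\neq(1,0)\}\subset(1,\infty),
$$
where $a$ and $b$ are integers. For a finite multiset $\ZZ\subset(1,\infty)$, let
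\begin{equation}
\label{eq:Psi}
\Psi(z)=\frac{z-1}{(z+1)^3}\prod_{\lambda\in\ZZ}\frac{\lambda-z}{\lambda+z-1},\qquad\Phi(z)=z\Psi(z),\qquad S(\ZZ)=\sum_{\lambda\in\ZZ}\log\frac{\lambda}{\lambda-1}.
\end{equation}
The poles of $\Psi$ are negative. Hence $\Psi$ is the Laplace transform of a bounded function $\varphi$ on $(0,\infty)$, which is obtained by partial fractions. For a threshold $x_0>0$, put
\begin{equation}
\label{eq:psi}
\psi(x)=\varphi\{\zeta^{-1}\log(x/x_0)\}\quad\text{if }x>x_0,\qquad\psi(x)=0\quad\text{otherwise}.
\end{equation}
If $X$ satisfies~\eqref{eq:class} and $x_0>R$, termwise integration gives
\begin{equation}
\label{eq:mean}
\Ex\,\psi(X)=\sum_{a\geq1}\sum_{b\geq0}c_{a,b}\,x_0^{-a/\xi-b}\,\Phi(a\zeta/\xi+b\zeta).
\end{equation}
The leading term changes sign at $\zeta=\xi$, with a slope proportional to $e^{-S(\ZZ)}$. At that point, every other term vanishes if its exponent $a+b\zeta$ belongs to $\ZZ$. Each zero thus removes a bias term and weakens the signal.

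It is optimal to cancel the first exponents exactly, and to place among the later ones just enough zeros to make $|\Phi|$ about $e^{-L}$, where $L$ is a tuning parameter. Let
\begin{equation}
\label{eq:rho}
d=\frac2\pi\sqrt{\zeta L},\qquad D=L^{3/5},\qquad\rho(s)=\frac{s-\sqrt{(s^2-d^2)_+}}{\zeta},\qquad M(s)=\int_0^s\rho(v)\,\dd v.
\end{equation}
Go through the points $\lambda\leq D$ of $\Lambda_\zeta$ in increasing order, with multiplicity. Retain $\lambda$ if $\lambda\leq d+1$ or if fewer than $M(\lambda)$ points have been retained so far. The resulting multiset is denoted by $\ZZ(\zeta,L)$.

\subsection{Estimator and test}

Fix $\eps\in(0,1)$. Consider a subsample $X_k,\dots,X_l$ of size $m=l-k+1$, and set
$$
L=\tfrac12(1+\eps)\log m,\qquad x_0=\exp(L^{9/20}).
$$
Let $\psi_\zeta$ be the function~\eqref{eq:psi} for which $\ZZ$ consists of $\ZZ(\zeta,L)$ and of a second copy of its points not exceeding $L^{1/5}$. Define
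$$
A_{k:l}(\zeta)=\frac1m\sum_{i=k}^l\psi_\zeta(X_i).
$$
Let $\hat p_j$, $j\in\{0,1\}$, be the proportion of the subsample above $\exp(L^{3/4}+j)$, and let $\tilde\xi_{k:l}=1/\log(\hat p_0/\hat p_1)$ be a preliminary estimate. Our estimator is
\begin{equation}
\label{eq:est}
\hat\xi_{k:l}=\min\left\{\zeta\in\{1/m,2/m,\dots\}:\ |\zeta-\tilde\xi_{k:l}|\leq\exp(-L^{2/3}),\ A_{k:l}(\zeta)>0\right\}.
\end{equation}
It is set to one if it is undefined. For $\xi>0$ and $\eta\in\R$, write
$$
\delta_m(\xi,\eta)=m^{-1/2}\exp\left\{(1+\eta)\sqrt{\frac{\log m}{2\xi}}\right\}.
$$
The test rejects $H_0$ if two of the closed intervals
\begin{equation}
\label{eq:test}
\hat\xi_{k:l}\pm\delta_{l-k+1}(\hat\xi_{k:l},\eps),\qquad1\leq k\leq l\leq n,\quad l-k+1\geq\sqrt n,
\end{equation}
are disjoint.

\subsection{Accuracy, level and power}

The next two results are proved in Appendix~\ref{app:upper}. The constants $c>0$ and $n_0$ depend only on $I$, $R$ and $\eps$.

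\begin{thm}[Accuracy of the estimator]
\label{thm:upper}
Assume Condition~\ref{cond:main}, let $\xi_-=\min_i\xi_i$ and $\xi_+=\max_i\xi_i$, and suppose that $\xi_+-\xi_-\leq n^{-1/4}$. Then, for $n\geq n_0$,
$$
\Pr\left\{\xi_--\delta_n(\xi_-,\eps/2)\leq\hat\xi_{1:n}\leq\xi_++\delta_n(\xi_-,\eps/2)\right\}\geq1-\exp\{-c(\log n)^2\}.
$$
In particular, under $H_0$, $|\hat\xi_{1:n}-\xi|\leq\delta_n(\xi,\eps/2)$ with at least this probability.
\end{thm}

\begin{cor}[Level and power]
\label{cor:test}
Assume Condition~\ref{cond:main} and let $n\geq n_0$.
\begin{enumerate}[(i)]
\item Under $H_0$, the test~\eqref{eq:test} rejects with probability at most $\exp\{-c(\log n)^2\}$.
\item Suppose that there are two stretches of $m\geq\sqrt n$ consecutive observations, within each of which the shapes vary by at most $m^{-1/4}$. Suppose that every shape in one stretch exceeds every shape in the other by at least $3\delta_m(\xi,\eps)$, where $\xi$ is the smallest of these shapes. Then the test rejects with probability at least $1-\exp\{-c(\log n)^2\}$.
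\end{enumerate}
\end{cor}

Part~(ii) covers abrupt, multiple and small gradual changes. In particular, a single change from $\xi$ to $\xi_n'$ at time $\ip{n\tau}$, $\tau\in(0,1)$, is detected with probability tending to one if $|\xi_n'-\xi|\geq\delta_n(\xi,2\eps)$, whatever the locations and scales do.

\section{Optimality}
\label{sec:opt}

\subsection{The matching lower bound}

\begin{cond}
\label{cond:dio}
There exist $c,C>0$ such that $|q\xi-p|\geq c\,q^{-C}$ for all integers $p$ and $q\geq1$.
\end{cond}

This condition says that $\xi$ is neither rational nor a Liouville number. It holds for Lebesgue almost every $\xi$. The following result is proved in Appendices~\ref{app:approx} and~\ref{app:lower}.

\begin{thm}[Undetectable changes]
\label{thm:lower}
Let $\xi>0$ satisfy Condition~\ref{cond:dio}, let $\mu\in\R$, $\sigma>0$ and $\eps\in(0,1)$, and suppose that $|\xi_n'-\xi|\leq\delta_n(\xi,-\eps)$. Let
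$$
K_n=\{(\mu',\sigma'):|\mu'-\mu|+|\sigma'-\sigma|\leq1/\log n\}.
$$
There exist a mixture $P_{0,n}$ of the $G_{\mu',\sigma',\xi}$ and a mixture $P_{1,n}$ of the $G_{\mu',\sigma',\xi_n'}$, both over $(\mu',\sigma')\in K_n$, such that the total variation distance between $P_{0,n}^{\otimes n}$ and $P_{1,n}^{\otimes n}$ tends to zero.

Consequently, consider any test of asymptotic level $\alpha$, uniformly over independent GEV samples with shape $\xi$ and with $(\mu_i,\sigma_i)\in K_n$ for all $i$. For each $\tau\in(0,1)$, there are deterministic $(\mu_i,\sigma_i)\in K_n$ for which its power against a change from $\xi$ to $\xi_n'$ at time $\ip{n\tau}$ is at most $\alpha+o(1)$.
\end{thm}

The bound applies even to tests that know $\xi$, $\xi_n'$ and $\tau$. With Corollary~\ref{cor:test}, it shows that~\eqref{eq:boundary} is the detection boundary. Since the two mixtures belong to the class~\eqref{eq:class}, we also obtain a result for identically distributed data.

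\begin{cor}[Minimax rate for the tail index]
\label{cor:minimax}
Let $I=[\xi_*,\xi^*]$ with $0<\xi_*<\xi^*$. For all sufficiently large $R$,
$$
\inf_{\check\xi}\ \sup_{\xi\in I}\ \sup_{F\in\TT(\xi,R)}\Ex_F|\check\xi-\xi|=n^{-1/2}\exp\left[\{1+o(1)\}\sqrt{\frac{\log n}{2\xi_*}}\,\right],
$$
where the infimum is over all estimators based on $n$ i.i.d.\ observations from $F$.
\end{cor}

\subsection{Rational shapes}

Some arithmetic condition is necessary in Theorem~\ref{thm:lower}. When $\xi$ is rational, many of the exponents $a+b\xi$ coincide, and far fewer zeros are needed.

\begin{prop}
\label{prop:rational}
\begin{enumerate}[(i)]
\item For every $\xi>0$, the conclusions of Theorem~\ref{thm:lower} hold if $|\xi_n'-\xi|\leq n^{-1/2}(\log n)^{1/3}$.
\item Let $\xi=p/q$ for positive integers $p,q$, and assume Condition~\ref{cond:main}. There is a test whose rejection probability tends to zero if all shapes equal $\xi$, and to one if the shape changes from $\xi$ to $\xi_n'$ at time $\ip{n\tau}$, $\tau\in(0,1)$, where
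$$
n^{-1/2}(\log n)^{2q+1/\xi+2}\leq|\xi_n'-\xi|\leq n^{-1/4}.
$$
Both convergences are uniform over the distributions allowed by Condition~\ref{cond:main}.
\end{enumerate}
\end{prop}

We close with the limitations of these results. They are asymptotic, and the tuning constants were chosen for the proofs, with no claim about records of a few dozen maxima. The class~\eqref{eq:class} is smaller than the second-order classes of \cite{HalWel84}, which is why a faster rate is possible. For instance, it excludes logarithmic factors in the tail. We have not determined the boundary at Liouville shapes, the exact power of $\log n$ at rational shapes, or the rate for exactly GEV maxima with $\xi\leq0$.

\appendix

\section{Proof of Proposition~\ref{prop:class}}
\label{app:class}

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line, and $L$ and $n$ are sufficiently large. In Appendices~\ref{app:class}--\ref{app:upper}, all bounds are uniform over shapes in compact subsets of $(0,\infty)$.

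\begin{proof}
The constraints in~\eqref{eq:class} are preserved by averaging, which gives stability under mixing. By Cauchy's inequalities, a family of c.d.f.s with shapes in $I$ satisfies~\eqref{eq:class} with a common $R$ if and only if
$$
1-F(x)=h(x^{-1/\xi},1/x)
$$
beyond a common point, where the functions $h$ are analytic and uniformly bounded on a common neighborhood of the origin of $\mathbb C^2$, $h(0,\cdot)=0$, and $\partial_1h(0,0)$ is bounded below by a positive constant.

These properties are preserved by the substitution
$$
(u,v)\mapsto\big(\sigma^{1/\xi}u(1-\mu v)^{-1/\xi},\ \sigma v/(1-\mu v)\big),
$$
which proves~(ii). The GEV and generalized Pareto cases in~(i) follow by applying~(ii) to $h=1-e^{-u}$ and $h=u$. The Student density is proportional to $x^{-1/\xi-1}\{1+1/(\xi x^2)\}^{-(1+1/\xi)/2}$, which can be expanded and integrated termwise.

In~(iii), the relevant function is $1-\prod_j\{1-h_j(u/\ell,v/\ell^\xi)\}$. It is bounded uniformly in $\ell$ because $|h_j(u,v)|\leq C|u|$. Its derivative in $u$ at the origin is the average of those of the $h_j$.
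\end{proof}

\section{Properties of the set of zeros}
\label{app:zeros}

The following estimates are used in both the upper and the lower bound. With the notation~\eqref{eq:rho}, call a multiset $\ZZ\subset\Lambda_\zeta\cap(1,D]$ {\em admissible} if its counting function $N_\ZZ(s)=\#\{\lambda\in\ZZ:\lambda\leq s\}$ satisfies
\begin{equation}
\label{eq:adm}
|N_\ZZ(s)-M(s)|\leq C(1+s),\qquad0\leq s\leq D,
\end{equation}
with $C$ independent of $L$.

\begin{prop}
\label{prop:zeros}
The multiset $\ZZ(\zeta,L)$ is admissible, and remains so when the points with $a=1$ or $b=0$ are deleted. For any admissible $\ZZ$,
\begin{equation}
\label{eq:S}
S(\ZZ)=\sqrt{L/\zeta}+O(L^{2/5}).
\end{equation}
Moreover, for any fixed $K\geq1$, the function
$$
V_K(x)=\sum_{\lambda\in\ZZ}\min\left\{\log\left|\frac{\lambda+x-1}{\lambda-x}\right|,\ K\log L\right\}
$$
satisfies
\begin{equation}
\label{eq:V}
\sup_{x\geq1}V_K(x)\leq L+o(L),\qquad\inf_{d+1\leq x\leq L^{4/7}}V_K(x)\geq L-o(L).
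\end{equation}
\end{prop}

\begin{proof}
{\em Admissibility.} The number of points of $\Lambda_\zeta$ not exceeding $s$ is $s^2/(2\zeta)+O(1+s)$. This gives~\eqref{eq:adm} for $s\leq d+1$. For larger $s$, the construction gives $N_\ZZ(s)\leq\max\{N_\ZZ(d+1),M(s)+1\}$. For the reverse inequality, let $s_0$ be the largest rejected point not exceeding $s$, or $d+1$ if there is none. Then $N_\ZZ(s_0)\geq M(s_0)-Cs$. All points of $(s_0,s]$ are retained. Since $\rho(v)\leq v/\zeta$, their number is at least
$$
(s^2-s_0^2)/(2\zeta)-Cs\geq M(s)-M(s_0)-Cs.
$$
This proves~\eqref{eq:adm}. The deletion changes the counting function by $O(1+s)$.

{\em Two integrals.} Let $\rho_r(s)=(s^2-r^2)^{-1/2}\1(s>r)$, so that $\rho=\zeta^{-1}\int_0^dr\rho_r\,\dd r$. On the upper half-plane, the function $z\mapsto\int\log\{(s+z)/(s-z)\}\rho_r(s)\,\dd s$ has derivative
$$
\int_0^\infty\frac{2\,\dd v}{v^2+r^2-z^2}=\frac{\pi}{\sqrt{r^2-z^2}},
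$$
by the substitution $v^2=s^2-r^2$. It vanishes at the origin, and so equals $\pi\arcsin(z/r)$. Take real parts, let $z\to y>0$ and integrate over $r$. This gives
\begin{equation}
\label{eq:pot}
\int_0^\infty\log\left|\frac{s+y}{s-y}\right|\rho(s)\,\dd s=\frac\pi\zeta\int_0^dr\arcsin\{\min(1,y/r)\}\,\dd r\leq\frac{\pi^2d^2}{4\zeta}=L,
\end{equation}
with equality for $y\geq d$. Also, $\int s^{-1}\rho_r(s)\,\dd s=\pi/(2r)$, whence
\begin{equation}
\label{eq:cost}
\int_0^\infty\frac{\rho(s)}s\,\dd s=\frac{\pi d}{2\zeta}=\sqrt{L/\zeta}.
\end{equation}
We shall also use the bound $\rho(s)\leq d^2/(\zeta s)\leq L/s$.

{\em Proof of~\eqref{eq:S}.} The points of $\Lambda_\zeta$ are bounded away from one, so $\log\{\lambda/(\lambda-1)\}=1/\lambda+O(\lambda^{-2})$. Integration by parts and~\eqref{eq:adm} give $S(\ZZ)=\int_0^Ds^{-1}\rho(s)\,\dd s+O(\log L)$. The integral over $(D,\infty)$ is at most $L/D=L^{2/5}$, and~\eqref{eq:cost} concludes.

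{\em Proof of~\eqref{eq:V}.} Put $y=x-1/2$ and $f(s)=\min\{\log|(s+y)/(s-y)|,K\log L\}$, so that $V_K(x)=\sum_{\lambda\in\ZZ}f(\lambda-1/2)$. The function $f$ vanishes at zero and at infinity, and has total variation $2K\log L$. The counting function of the points $\lambda-1/2$ differs from $M\{\min(s,D)\}$ by $O(D)$. Integration by parts therefore gives
$$
V_K(x)=\int_0^Df(s)\rho(s)\,\dd s+O(D\log L).
$$
The upper bound follows from~\eqref{eq:pot}.

If $d+1\leq x\leq L^{4/7}$, there is equality in~\eqref{eq:pot}, and it remains to bound two losses. On $(D,\infty)$, the kernel is at most $4y/s$ and contributes $O(yL/D)=o(L)$. The truncation at $K\log L$ only acts where $|s-y|\leq3y/L$. There, $\rho\leq2L/y$ and the kernel has integral $O(yL^{-1}\log L)$, so the loss is $O(\log L)$.
\end{proof}

\section{Proofs of the upper bounds}
\label{app:upper}

\begin{prop}[Moments of the weight function]
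\label{prop:moments}
Let $X$ have a c.d.f.\ in $\TT(\xi,R)$. Let $\psi$ be given by~\eqref{eq:psi} with $x_0\geq2R$, $|\zeta-\xi|\leq1/L$ and $S=S(\ZZ)\leq L/4$. Then $|\psi|\leq e^S$, $\Ex\,\psi(X)^2\leq C$ and
\begin{multline}
\label{eq:expansion}
\left|\Ex\,\psi(X)-\frac{c_{1,0}\,x_0^{-1/\xi}e^{-S}}{8\xi}(\zeta-\xi)\right|\\
\leq C(\zeta-\xi)^2+C\sum_{\lambda\in\Lambda_\zeta}(R/x_0)^{c\lambda}\big\{|\Phi(\lambda)|+\lambda\,|\zeta-\xi|\,|\Phi'(\lambda)|\big\}.
\end{multline}
\end{prop}

\begin{proof}
On the imaginary axis, the factor indexed by $\lambda$ in~\eqref{eq:Psi} has modulus at most $\lambda/(\lambda-1)$. Thus $|\Psi(\ii\omega)|\leq e^S/(1+\omega^2)$, and Fourier inversion gives $|\varphi|\leq e^S$. On $\Re z\geq1/2$, the same factors have modulus at most one. By Plancherel's theorem,
$$
\int_0^\infty\varphi(y)^2e^{-y}\,\dd y=\frac1{2\pi}\int_\R|\Psi(1/2+\ii\omega)|^2\,\dd\omega\leq1.
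$$
Let $r=\zeta/\xi=1+O(1/L)$. By~\eqref{eq:class}, the restriction of $\zeta^{-1}\log(X/x_0)$ to $\{X>x_0\}$ has a density bounded by $Ce^{-ry}$. Splitting the integral at $y=L$ gives $\Ex\,\psi(X)^2\leq Ce^{|r-1|L}+Ce^{2S-rL}\leq C$.

Finally, $|\Phi|\leq1$ on $\Re z\geq1/2$, so Cauchy's inequalities bound $\Phi'$ and $\Phi''$ on $[3/4,\infty)$ by an absolute constant. In~\eqref{eq:mean}, expand $\Phi(ar+b\zeta)$ about $a+b\zeta$, with remainder $O\{a^2(r-1)^2\}$. Since $\Phi(1)=0$, $\Phi'(1)=e^{-S}/8$ and $|c_{a,b}|x_0^{-a/\xi-b}\leq(R/x_0)^{c(a+b\zeta)}$, we obtain~\eqref{eq:expansion}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Here $L=\frac12(1+\eps)\log n$. Let $\bar c\geq1/R$ be the average of the leading coefficients of the $n$ tails. By~\eqref{eq:class} and the bound on $\xi_+-\xi_-$,
$$
\Ex\,\hat p_j=\bar c\,\exp\{-(L^{3/4}+j)/\xi_-\}\,\big\{1+O\big(e^{-cL^{3/4}}\big)\big\},\qquad j\in\{0,1\}.
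$$
Hoeffding's inequality gives $|\hat p_j-\Ex\,\hat p_j|\leq n^{-1/2}\log n$ for both $j$, outside an event of probability at most $4\exp\{-2(\log n)^2\}$. In that case,
\begin{equation}
\label{eq:pilot}
|\tilde\xi_{1:n}-\xi_-|\leq\exp(-cL^{3/4}).
\end{equation}

Now fix $\zeta$ with $|\zeta-\xi_-|\leq2\exp(-L^{2/3})$, and apply Proposition~\ref{prop:moments} to $\psi_\zeta$ and $X_i$. The doubled zeros add $O(L^{1/5})$ to~\eqref{eq:S}. The coefficient of $\zeta-\xi_i$ on the left of~\eqref{eq:expansion} is therefore $\exp\{-\sqrt{L/\xi_-}+o(\sqrt L)\}$. On the right, $(R/x_0)^{c\lambda}\leq\exp(-c\lambda L^{9/20})$, and we bound the terms as follows.

First, $\Phi(\lambda)=0$ for $\lambda\leq d+1$, and $|\Phi(\lambda)|\leq e^{-L+o(L)}$ for $d+1<\lambda\leq L^{4/7}$ by~\eqref{eq:V}. The larger $\lambda$ contribute $o(e^{-L})$ because $4/7+9/20>1$. Second, $\Phi'(\lambda)=0$ for $\lambda\leq L^{1/5}$, so the terms involving $\Phi'$ sum to at most $|\zeta-\xi_i|\exp(-cL^{13/20})$. The term $C(\zeta-\xi_i)^2$ obeys the same bound. These last two contributions are negligible relative to the leading term. Hence
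\begin{equation}
\label{eq:drift}
\Ex\,\psi_\zeta(X_i)=\gamma_i(\zeta)(\zeta-\xi_i)+O(n^{-1/2}),\qquad\gamma_i(\zeta)=\exp\big\{-\sqrt{L/\xi_-}+o(\sqrt L)\big\},
\end{equation}
uniformly in $i$ and $\zeta$.

The variables $\psi_\zeta(X_i)$ have bounded variances and are bounded by $n^{o(1)}$. By Bernstein's inequality and a union bound, with probability at least $1-\exp\{-c(\log n)^2\}$,
\begin{equation}
\label{eq:bern}
|A_{1:n}(\zeta)-\Ex A_{1:n}(\zeta)|\leq n^{-1/2}\log n
\end{equation}
for all multiples $\zeta$ of $1/n$ in the range considered.

Put $\delta=\delta_n(\xi_-,\eps/2)/2$. Since $1+\eps/2>\sqrt{1+\eps}$, we have $\gamma_i(\zeta)\delta\geq n^{-1/2}e^{c\sqrt L}$. By~\eqref{eq:drift} and~\eqref{eq:bern}, $A_{1:n}(\zeta)$ is negative at the grid points $\zeta\leq\xi_--\delta$ and positive at the grid points $\zeta\geq\xi_++\delta$. By~\eqref{eq:pilot}, the search window in~\eqref{eq:est} lies in the range considered and contains $[\xi_--\delta,\xi_++\delta+1/n]$. Thus $\hat\xi_{1:n}$ belongs to the latter interval.
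\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:test}]
For a stretch of length $m\geq\sqrt n$ to which Theorem~\ref{thm:upper} applies, the event in that theorem implies $\delta_m(\hat\xi,\eps)=\{1+o(1)\}\delta_m(\xi_-,\eps)$. Moreover, $\delta_m(\xi_-,\eps/2)=o\{\delta_m(\xi_-,\eps)\}$. Under $H_0$, a union bound over at most $n^2$ stretches therefore shows that all the intervals~\eqref{eq:test} contain $\xi$ with the required probability. Under the assumptions of~(ii), since $\delta_m$ decreases in its first argument, the two centers are at least $\{3-o(1)\}\delta_m(\xi,\eps)$ apart, while the radii sum to at most $\{2+o(1)\}\delta_m(\xi,\eps)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:rational}(ii)]
Take $\zeta=\xi$ and $L=x_0=\log n$. Let $\ZZ$ contain two copies of each point $1+j/q$, $1\leq j\leq qL$. Then $e^S=\prod_j(1+q/j)^2\leq CL^{2q}$. Every point of $\Lambda_\xi$ up to $L$ is a double zero of $\Phi$, so the sum in~\eqref{eq:expansion} is $o(1/n)$. Hence $\Ex\,\psi(X_i)=o(1/n)$ if $X_i$ has shape $\xi$. If it has shape $\xi_n'$, the quadratic term is negligible, and $\Ex\,\psi(X_i)$ has the sign of $\xi-\xi_n'$ and modulus at least
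$$
cL^{-2q-1/\xi}|\xi_n'-\xi|\geq cL^2n^{-1/2}.
$$
The variances are bounded. By Chebyshev's inequality, it suffices to reject when $|\sum_i\psi(X_i)|>L\sqrt n$.
\end{proof}

\section{Approximation of the shape score by location and scale derivatives}
\label{app:approx}

Fix $\xi>0$, on which constants may now depend. For $x>0$, write $t=x^{-1/\xi}$. Let $G(x)=e^{-t}$ be the Fr\'echet c.d.f., which is infinitely differentiable on $\R$ when extended by zero. We regard functions of $t$ as functions of $x$ and conversely, and put
$$
\vartheta=x\,\partial_x,\qquad\theta=t\,\partial_t=-\xi\vartheta,\qquad\|H\|^2=\int_0^\infty H'(t)^2e^t\,\dd t.
$$
Thus $\|H\|$ is the $L^2(G)$ norm of $e^tH'(t)$, which is the score of the perturbation $-H$ of the c.d.f. A change in shape corresponds to $H_\circ(t)=te^{-t}\log t$.

Let $k=\ip{L^{3/4}}$, and let $\HH$ be the space of functions
\begin{equation}
\label{eq:H}
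H=\sum_{j=1}^k\sum_{b=0}^kh_{j,b}\,\partial_x^b\vartheta^jG.
\end{equation}
We say that $H$ has {\em weight} at most $W$ if it has such a representation with $\sum|h_{j,b}|\leq W$.

\begin{prop}
\label{prop:approx}
As $L\to\infty$, the following hold.
\begin{enumerate}[(i)]
\item There exists $H\in\HH$ of weight at most $e^{o(L)}$ with $\|H-H_\circ\|=O(L^{-3/8})$.
\item Under Condition~\ref{cond:dio}, there exists $H\in\HH$ of weight at most $e^{L+o(L)}$ with
$$
\|H-H_\circ\|\leq\exp\big\{-\sqrt{L/\xi}+o(\sqrt L)\big\}.
$$
\end{enumerate}
\end{prop}

\begin{proof}
Let $d$ and $D$ be as in~\eqref{eq:rho} with $\zeta=\xi$, and set
$$
B=\lceil D/\xi\rceil,\qquad J=\ip{L^{5/8}},\qquad N=\ip{L^{2/3}},\qquad T=L^2.
$$
In the list $d,B,J,N,k,L$, each term is smaller than the next by a positive power of $L$.

\medskip\noindent
{\em Step 1: integer powers.} For $1\leq a\leq k$,
\begin{equation}
\label{eq:integer}
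t^ae^{-t}=(-1)^a\theta(\theta-1)\cdots(\theta-a+1)G
\end{equation}
belongs to $\HH$ and has weight at most $e^{O(k\log L)}=e^{o(L)}$. Let $\mathcal L_j$ be the Laguerre polynomials, an orthonormal basis of $L^2(e^{-t}\dd t)$. For $j\geq1$, we have $\mathcal L_j=e^t\{(\mathcal L_{j-1}-\mathcal L_j)e^{-t}\}'$. The polynomial $\mathcal L_{j-1}-\mathcal L_j$ vanishes at zero, and the moduli of its coefficients sum to at most $2^{j+1}$. For $1\leq j\leq k$, $\mathcal L_j$ is thus the score of an element of $\HH$ of weight at most $e^{o(L)}$.

Rodrigues' formula gives $\int_0^\infty t^s\mathcal L_j(t)e^{-t}\dd t=\Gamma(s+1)\prod_{i=0}^{j-1}(i-s)/j!$. Differentiating at an integer $s=l$ with $0\leq l<j$, we obtain
$$
\left|\int_0^\infty t^l(\log t)\mathcal L_j(t)e^{-t}\,\dd t\right|=\frac{l!}{(j-l)\binom jl}.
$$
The score of $t^le^{-t}\log t$ is $(lt^{l-1}-t^l)\log t+t^{l-1}$. It has mean zero and, for $1\leq l\leq2J$, norm at most $e^{o(L)}$. Truncate its Laguerre expansion at degree $k$. For $l=1$, the error is $O(k^{-1/2})$, which proves~(i). Using $\binom kl\geq(k/l)^l$, we also obtain $H_l\in\HH$ of weight at most $e^{o(L)}$ with
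\begin{equation}
\label{eq:laguerre}
\|t^le^{-t}\log t-H_l\|\leq4\,l!\,(l/k)^{l-1},\qquad2\leq l\leq2J.
\end{equation}

\medskip\noindent
{\em Step 2: other powers.} The functions $t^{a+b\xi}e^{-t}$ need not belong to $\HH$, but a single operator maps them all into $\HH$. Let
$$
Q(w)=\prod_{j=1}^B\left(1-\frac w{j\xi}\right),\qquad\text{so that}\qquad Q(\theta)=\frac1{B!}\prod_{j=1}^B(\vartheta+j).
$$
For $0\leq b\leq B$ and smooth $f$,
$$
Q(\theta)(x^{-b}f)=\frac1{B!}\,\partial_x^b\prod_{j=1}^{B-b}(\vartheta+j)f,
$$
since these two differential operators agree on all powers of $x$. As $x^{-b}=t^{b\xi}$, it follows from~\eqref{eq:integer} that
\begin{equation}
\label{eq:member}
Q(\theta)(t^{a+b\xi}e^{-t})\in\HH\text{, with weight at most }e^{o(L)},\qquad1\leq a\leq k-B,\quad0\leq b\leq B.
\end{equation}

\medskip\noindent
{\em Step 3: approximating the logarithm.} Assume Condition~\ref{cond:dio} from now on. Let $\ZZ$ be $\ZZ(\xi,L)$ without the points with $a=1$ or $b=0$, let $S=S(\ZZ)$, and define
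$$
\Theta(w)=\frac1{w^2Q(w)}\prod_{a=1}^N\left(1-\frac wa\right)^{-1}\prod_{\lambda\in\ZZ}\frac{(\lambda-1)(\lambda+w)}{\lambda(\lambda-1-w)}.
$$
This function has a double pole at zero, with leading coefficient one. Its other poles are of the form $\kappa=a+b\xi>0$ with $0\leq a\leq N$ and $0\leq b\leq B$. By Condition~\ref{cond:dio}, they are simple, and any two poles are at least $L^{-C}$ apart. Bounding each factor separately gives
\begin{equation}
\label{eq:left}
|Q(w)\Theta(w)|\leq e^{-S}|w|^{-2},\qquad|Q(w)|\geq1,\qquad\text{for }\Re w\leq-1/2.
\end{equation}
For $u>0$, let $\EE(u)$ be the sum of the residues of $u^w\Theta(w)$. Then
\begin{equation}
\label{eq:E}
\EE(u)=\log u+p_0+\sum_\kappa p_\kappa u^\kappa,\qquad|p_0|+\sum_\kappa|p_\kappa|\leq e^{L+o(L)}.
\end{equation}
To verify the bound, note that $|p_0|\leq L^C$. At a simple pole $\kappa$, the singular factor has residue at most $L^C$, and every other factor is at most $L^C$ in modulus. The factors not indexed by $\ZZ$ thus contribute $e^{O(N\log L)}$. The nonsingular factors indexed by $\ZZ$ have product at most $\exp\{V_K(\kappa+1)\}$ for a large fixed $K$, because the truncation in $V_K$ is inactive for them. Now~\eqref{eq:V} gives~\eqref{eq:E}.

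Closing the contour to the right shows that
\begin{equation}
\label{eq:contour}
\EE(u)=-\frac1{2\pi\ii}\int_{\Re w=-s}u^w\Theta(w)\,\dd w,\qquad0<u\leq1,\quad s\geq1/2.
\end{equation}
Since $\Theta(w)=O(|w|^{-B-N-2})$ at infinity, we may apply $u\partial_u$ up to $B+1$ times under the integral. We claim that, for each fixed $C_0$,
\begin{equation}
\label{eq:flat}
|(u\partial_u)^j\EE(u)|\leq\exp(-cL^{2/3}),\qquad L^{-C_0}\leq u\leq1,\quad0\leq j\leq B+1.
\end{equation}
Take $w=-1/2-d+\ii\omega$ in~\eqref{eq:contour}. On this line, $|u^w|\leq e^{O(d\log L)}$ and every factor of $\Theta$ has modulus at most one. By~\eqref{eq:adm}, at least $cd^2$ points of $\ZZ$ satisfy $y=\lambda-1/2\in[d/2,d]$. For each of them and for $|\omega|\leq2N$,
$$
\left|\frac{\lambda+w}{\lambda-1-w}\right|^2=1-\frac{4yd}{(y+d)^2+\omega^2}\leq1-\frac{d^2}{4N^2}.
$$
Hence $|\Theta(w)|\leq\exp(-cd^4/N^2)\leq\exp(-cL^{2/3})$ on this segment, where also $|w|^j\leq e^{O(B\log L)}$. For $|\omega|>2N$, the product over $a$ gives $|\Theta(w)|\leq(N/|\omega|)^N$. The integral of $|w|^j|\Theta(w)|$ over this range is therefore at most $2^{-N}e^{O(B\log L)}$. This proves~\eqref{eq:flat}.

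\medskip\noindent
{\em Step 4: inverting $Q(\theta)$ near $t=0$.} For $1\leq a\leq J$,
$$
|Q(a)|\geq L^{-C\min(a,B)}.
$$
Indeed, each of the $B$ factors has modulus at least $L^{-C}$ by Condition~\ref{cond:dio}. Furthermore, at most $2a/\xi$ factors have $j\xi<2a$, and the others have product at least $\exp\{-2\sum_{j\leq B}a/(j\xi)\}\geq L^{-Ca}$.

Let $P$ be the Taylor polynomial of degree $J$ at zero of
$$
e^t\sum_{a=1}^J\frac{(-1)^{a-1}t^a}{(a-1)!\,Q(a)},
$$
and write $P(t)e^{-t}=\sum_{a\geq1}\eta_at^a$. Comparison with the coefficients of $te^{3t}$ gives
\begin{equation}
\label{eq:eta}
|\eta_a|\leq L^{C\min(a,B)}\,\frac{3^{a-1}}{(a-1)!},\qquad a\geq1.
\end{equation}
By construction, $\eta_aQ(a)=(-1)^{a-1}/(a-1)!$ for $a\leq J$. Since $e^tQ(\theta)(Pe^{-t})$ is a polynomial of degree at most $J+B$, it follows that
\begin{equation}
\label{eq:q}
Q(\theta)(Pe^{-t})=te^{-t}+\sum_{l=J+1}^{J+B}q_l\,t^le^{-t},\qquad|q_l|\leq L^{CB}\frac{4^{l-1}}{(l-1)!}.
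\end{equation}
The bound on $q_l$ uses~\eqref{eq:eta} and $|Q(a)|\leq L^{CB}$ for $a\leq2J$.

Now define
$$
Y(t)=Q(\theta)\{P(t)e^{-t}\,\EE(t/T)\}.
$$
For smooth $f$, we have $Q(\theta)(f\log t)=(\log t)Q(\theta)f+Q'(\theta)f$. With $f=Pe^{-t}$, the last term is a combination of the functions~\eqref{eq:integer} with coefficients $e^{o(L)}$. Combining this with~\eqref{eq:member}, \eqref{eq:E} and~\eqref{eq:q}, and noting that $J+N\leq k-B$, we obtain
$$
Y=H_\circ+\sum_{l=J+1}^{J+B}q_l\,t^le^{-t}\log t+\tilde H,
$$
where $\tilde H\in\HH$ has weight at most $e^{L+o(L)}$. The function $H=-\tilde H-\sum_lq_lH_l$ also has weight at most $e^{L+o(L)}$. By~\eqref{eq:laguerre},
$$
\|H_\circ-H\|\leq\|Y\|+L^{CB}\sum_{l=J+1}^{J+B}4l\,(8J/k)^{l-1}\leq\|Y\|+e^{-J}.
$$
In view of~\eqref{eq:S}, it remains to prove that $\|Y\|\leq L^Ce^{-S}$.

\medskip\noindent
{\em Step 5: bounding the remainder.} Let $t_0=L^{-C_1}$, where $C_1$ is a large constant. We split the integral defining $\|Y\|^2$ at $t_0$ and $T$.

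For $t\leq t_0$, \eqref{eq:contour} gives $Y'(t)=\sum_{a\geq1}\eta_at^{a-1}f_a(t/T)$, where
$$
f_a(u)=-\frac1{2\pi\ii}\int_{\Re w=-1/2}(w+a)Q(w+a)\Theta(w)u^w\,\dd w.
$$
On this line, $|j\xi-w|\geq j\xi$, so that $|Q(w+a)/Q(w)|\leq\prod_{j\leq B}\{1+a/(j\xi)\}\leq L^{Ca}$. By~\eqref{eq:left} and Plancherel's theorem for the Mellin transform,
$$
\int_0^\infty f_a(u)^2\,\dd u=\frac1{2\pi}\int_{\Re w=-1/2}|(w+a)Q(w+a)\Theta(w)|^2\,|\dd w|\leq L^{Ca}e^{-2S}.
$$
By~\eqref{eq:eta} and Minkowski's inequality, if $C_1$ is large enough,
$$
\left\{\int_0^{t_0}Y'(t)^2e^t\,\dd t\right\}^{1/2}\leq C\sqrt T\,e^{-S}\sum_{a\geq1}L^{Ca}t_0^{a-1}\leq L^Ce^{-S}.
$$

For $t_0\leq t\leq T$, expand $Y'=t^{-1}\theta Q(\theta)\{Pe^{-t}\EE(t/T)\}$ by Leibniz' rule. The numerical coefficients sum in modulus to at most $e^{O(B\log L)}$. For $i\leq B+1$, $e^t\theta^i(Pe^{-t})$ is a polynomial of degree at most $2J$ with coefficients at most $e^{O(B\log L)}$, and so is at most $e^{O(J\log L)}$ on this range. By~\eqref{eq:flat}, $|Y'(t)|\leq e^{-t}\exp(-cL^{2/3})$. This range contributes $o(e^{-2S})$.

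For $t>T$, $e^tY'(t)$ is a combination of functions $t^s$ and $t^s\log t$ with $s\leq3N$, whose coefficients sum in modulus to $e^{O(L)}$. This range contributes at most
$$
e^{O(L)}\int_T^\infty t^{6N+2}e^{-t}\,\dd t\leq e^{-L^2/2}.
$$
The three bounds give $\|Y\|\leq L^Ce^{-S}$, which completes the proof.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Put $L=\frac12(1-\eps)\log n$ and $\Delta=\xi/\xi_n'-1$, so that $|\Delta|\leq C\delta_n(\xi,-\eps)$. Take $H$ from Proposition~\ref{prop:approx}(ii). Let $g=e^tH_\circ'(t)=1+(1-t)\log t$ and $g_*=e^tH'(t)$. Since $\sqrt{1-\eps}>1-\eps$,
\begin{equation}
\label{eq:small}
|\Delta|\,\|g-g_*\|_{L^2(G)}=o(n^{-1/2}).
\end{equation}
For a measure $w$ on $\R^2$ and a measure $F$ on $\R$, possibly signed, let $w*F$ be the image of $w\otimes F$ under $(v,s,z)\mapsto v+e^sz$. We identify measures with their densities or c.d.f.s.

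\medskip\noindent
{\em From derivatives to mixtures.} Let $\beta$ be the density of the sum of $k+2$ independent variables, uniform on $[-L^{-2}/(k+2),L^{-2}/(k+2)]$. It is $k$ times continuously differentiable, is supported by $[-L^{-2},L^{-2}]$, and satisfies $\int|\beta^{(j)}|\leq\{(k+2)L^2\}^j$ for $j\leq k$. With the coefficients of $H$ in~\eqref{eq:H}, set
$$
w(v,s)=\beta(v)\beta(s),\qquad\nu(v,s)=\sum_{j,b}h_{j,b}\,\partial_s^j\{e^{bs}\partial_v^bw(v,s)\}.
$$
Then $\int\nu=0$ and $\int|\nu|\leq e^{L+o(L)}$. In particular,
\begin{equation}
\label{eq:mass}
|\Delta|\int|\nu|\leq n^{-\eps/2+o(1)}.
\end{equation}
The chain rule gives
$$
(\partial_x^b\vartheta^jG)\{e^{-s}(x-v)\}=(-e^s\partial_v)^b(-\partial_s)^j\big[G\{e^{-s}(x-v)\}\big].
$$
The signed measure $g_*G$ has distribution function $-H$. Integration by parts in $(v,s)$ therefore yields
\begin{equation}
\label{eq:transfer}
\nu*G=-\,w*(g_*G).
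\end{equation}
Let $\varkappa=1+2|\Delta|\int|\nu|$, and define
$$
w_1=(w+2|\Delta\nu|)/\varkappa,\qquad w_0=w_1-\Delta\nu/\varkappa.
$$
These are probability densities on $[-L^{-2},L^{-2}]^2$, and $w_0\geq w_1/2$.

\medskip\noindent
{\em Comparison of the mixtures.} Let $G_\Delta=\exp(-t^{1+\Delta})$ be the Fr\'echet c.d.f.\ with shape $\xi_n'$, and let $\tilde G$ be $G_\Delta$ conditioned on $t\leq L^2$. Their total variation distance is at most $e^{-L^2/2}=o(1/n)$. We have
$$
\frac{\dd G_\Delta}{\dd G}=(1+\Delta)\,t^\Delta\exp(t-t^{1+\Delta}).
$$
The derivative of this expression at $\Delta=0$ is $g$. For $t\leq L^2$ and $|\Delta|\leq n^{-1/4}$, its second derivative is bounded by $L^C(1+t^{-1/4})$. A Taylor expansion thus gives
\begin{equation}
\label{eq:taylor}
\|\dd\tilde G/\dd G-1-\Delta g\|_{L^2(G)}\leq n^{-1+o(1)}.
\end{equation}

Let $(V,U,Z)$ have distribution $w_1\otimes G$, let $X=V+e^UZ$, and let $\chi=w(V,U)/\{\varkappa w_1(V,U)\}\in[0,1]$. By~\eqref{eq:transfer}, the densities of $w_0*G$ and $w_1*\tilde G$ with respect to the distribution of $X$ are
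$$
\pi_0=1+\Delta\,\Ex\{\chi\,g_*(Z)\mid X\},\qquad\pi_1=\Ex\{(\dd\tilde G/\dd G)(Z)\mid X\}.
$$
Moreover, $\pi_0\geq1/2$ because $w_0\geq w_1/2$. By~\eqref{eq:mass},
$$
\Ex(1-\chi)^2\leq\Ex(1-\chi)=1-1/\varkappa\leq n^{-\eps/2+o(1)}.
$$
Conditional expectation is a contraction of $L^2$, $\chi$ is independent of $Z$, and $\|g_*\|_{L^2(G)}\leq C$. Hence, by~\eqref{eq:small} and~\eqref{eq:taylor},
$$
\{\Ex(\pi_1-\pi_0)^2\}^{1/2}\leq|\Delta|\,\|g-g_*\|_{L^2(G)}+|\Delta|\,n^{-\eps/4+o(1)}+n^{-1+o(1)}=o(n^{-1/2}).
$$
The chi-square divergence $\Ex\{(\pi_1-\pi_0)^2/\pi_0\}$ is therefore $o(1/n)$. The $n$-fold products of $w_0*G$ and $w_1*\tilde G$ are consequently at total variation distance $o(1)$. The same holds with $G_\Delta$ in place of $\tilde G$.

\medskip\noindent
{\em Conclusion.} Let $P_{0,n}$ and $P_{1,n}$ be the images of $w_0*G$ and $w_1*G_\Delta$ under $x\mapsto\mu+\sigma(x-1)/\xi$. Their components are GEV distributions with shape $\xi'=\xi$ and $\xi'=\xi_n'$ respectively, location $\mu+\sigma(v+e^s-1)/\xi$ and scale $\sigma e^s\xi'/\xi$. These locations and scales are within $O(L^{-2})$ of $(\mu,\sigma)$, and so lie in $K_n$. This proves the first assertion.

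For the second one, $P_{0,n}^{\otimes n}$ is a mixture of null distributions, so the test rejects with probability at most $\alpha+o(1)$ under it. By the first assertion, the same is true under $P_{0,n}^{\otimes\ip{n\tau}}\otimes P_{1,n}^{\otimes(n-\ip{n\tau})}$. The latter probability is an average of powers over deterministic sequences in $K_n$, and at least one of these powers does not exceed the average.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:rational}(i)]
Repeat the previous proof with $H$ from Proposition~\ref{prop:approx}(i). The bound~\eqref{eq:small} holds because $1/3<3/8$, and Condition~\ref{cond:dio} is used nowhere else.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:minimax}]
By Theorem~\ref{thm:upper}, the projection of $\hat\xi_{1:n}$ onto $I$ has risk at most $2\delta_n(\xi_*,\eps/2)$. For the lower bound, choose $\xi$ in the interior of $I$ satisfying Condition~\ref{cond:dio}, and apply Theorem~\ref{thm:lower} with $(\mu,\sigma)=(0,1)$ and $\xi_n'=\xi+\delta_n(\xi,-\eps)$. By Proposition~\ref{prop:class}, $P_{0,n}\in\TT(\xi,R)$ and $P_{1,n}\in\TT(\xi_n',R)$ once $R$ exceeds a constant depending only on $I$. Since their $n$-fold products are at total variation distance $o(1)$, every estimator has risk at least $\{1/2-o(1)\}\delta_n(\xi,-\eps)$ under one of them. As $\eps$ can be taken arbitrarily small and $\xi$ arbitrarily close to $\xi_*$, the result follows.
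\end{proof}

\end{document}
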